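# Assign and Appraise Without a Boundedness Hypothesis: Learning and Failure to Learn in Collaborative Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assignment and appraisal model of Huang, Paccagnan, Mei, and Bullo, team members revise their appraisals of one another while passing work along the appraisal network. For donor-controlled work flow and positive self-appraisals, strongly connected teams are known to reach the optimal workload if an auxiliary trajectory stays bounded, and this boundedness was conjectured to hold always. This paper settles the conjecture. When performance is a common decreasing function of workload per unit of skill, as it is for power laws with a common exponent, the conjecture holds and convergence is exponential. In that case a weakly connected team learns the optimal workload if and only if it is strongly connected. For general performance functions the conjecture is false. Power law teams with at least three members learn for all coefficients and all strongly connected initial conditions exactly when their exponents coincide. Finally, general performance functions do give exponential convergence when the initial appraisal matrix is positive and its cross-ratios are below $3+2\sqrt2$.

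**Index Terms.** Appraisal networks, transactive memory systems, replicator dynamics, Lyapunov methods.

## I. Introduction

A team without a manager has to discover its members' abilities from the work they do. Members who perform well gain esteem, esteem attracts work, and added work lowers performance. Since work takes time to move, this feedback can overshoot. We study when it nevertheless settles at the best division of the task.

### A. Problem description

We consider the assignment and appraisal (ASAP) model of Huang *et al.* [1] with donor-controlled work flow. Its main convergence result, [1, Theorem 10], concerns strongly connected teams with positive self-appraisals. It gives convergence to the optimal workload in three cases:

1. the team has two members;
2. the initial appraisal matrix has rank one;
3. an auxiliary trajectory $v(t)$, defined in (2) below, is bounded.

Only the third case covers general networks, and its hypothesis concerns the whole future of the solution. Huang *et al.* conjecture that it always holds and report Monte Carlo experiments in support. They also ask which appraisals vanish asymptotically in a weakly connected team.

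### B. Contributions

All results concern donor-controlled work flow, positive initial self-appraisals and workloads, and performance functions satisfying Assumption 1 below.

(i) If the members share a performance profile, every strongly connected team converges exponentially to the optimal workload, and $v(t)$ converges (Theorem 7). This proves the conjecture for the whole power law class of [1, Assumption 2]. The limiting appraisal matrix is identified and does not depend on the initial workload.

(ii) For a shared profile, we also treat networks that are not strongly connected. The appraisals that vanish are exactly those joining different strongly connected components. If there is such an appraisal, the team misses the optimum from every initial workload (Theorem 7).

(iii) Without a shared profile, convergence is exponential for teams of two, and for positive initial appraisal matrices with cross-ratios below $3+2\sqrt2$ (Theorem 9). Rank one is the case in which all cross-ratios equal $1$.

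(iv) The conjecture is false in general (Theorem 12). For power laws, we determine exactly which lists of exponents guarantee learning for all coefficients and all strongly connected initial conditions (Corollary 13).

### C. Related works

*Quantitative models of team learning:* The closest work is [1], from which we take the model, its conserved cycle quantities, and its reduced order dynamics. We know of no later result removing the boundedness hypothesis. Performance as a common function of the ratio between skill and workload was used by Mei *et al.* [2]. Their convergence theorems concern different appraisal rules, and the workload there equals the dominant left eigenvector of the appraisal matrix at every instant, so work moves without lag.

*Matrix scaling and Markov chains:* Rescaling a transition matrix to obtain a prescribed stationary distribution is a known problem [3]–[5]. Lemma 3 is a version of that theory, proved here for completeness. Convex divergences are classical Lyapunov functions for Markov chains with a fixed stationary distribution [6]. In our setting the stationary distribution moves, and the new step is to match the divergence to the performance profile and add a self-appraisal term. Measuring a positive matrix by its cross-ratios goes back to Birkhoff [7].

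*Adaptive flow networks:* Bianchin and Pasqualetti [8] show that replicator routing can produce oscillations in traffic. Their networks are acyclic and have an external inflow, whereas the ASAP model conserves the total workload.

### D. Paper organization

Section II recalls the model, and Section III develops its reduced dynamics and linearization. Sections IV and V prove convergence for shared and for general performance functions. Section VI constructs teams that fail to learn.

### E. Notation

We write $\mathbf 1$ for the all-ones vector, $\Delta_n$ for the probability simplex, and $\operatorname{int}\Delta_n$ for its relative interior. Let $X=\mathbb R^n/\mathbb R\mathbf 1$. The network of a nonnegative matrix $A$ has an edge $(i,j)$ when $a_{ij}>0$, and $A$ is irreducible when this network is strongly connected. A *component* is a strongly connected component. An edge is *internal* if its endpoints lie in one component and *external* otherwise. Constants in convergence estimates may depend on the initial condition.

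We use Barbalat's lemma [9]: if $f(t)$ has a finite limit and $\dot f$ is uniformly continuous, then $\dot f\to0$.

## II. Problem Framework and ASAP Model

### A. Performance functions and optimal workload

A team has $n\ge2$ members. Member $i$ carries workload $w_i$, where $w\in\operatorname{int}\Delta_n$, and has performance $p_i(w_i)$. Let $p(w)$ be the vector of performances.

**Assumption 1** (General performance functions). Each $p_i:(0,1]\to[0,\infty)$ is $C^1$ and integrable, with $p_i'<0$ on $(0,1)$ and $p_i(0^+)=\infty$.

**Assumption 2** (Shared performance profile). Assumption 1 holds, and $p_i(w_i)=g(w_i/s_i)$ for a skill vector $s\in\operatorname{int}\Delta_n$ and a $C^2$ function $g$ on $(0,\infty)$ with $g'<0$.

Assumption 1 is implied by [1, Assumption 1], which also requires convexity. Assumption 2 includes the power laws $p_i(w_i)=c_iw_i^{-\gamma}$, $c_i>0$, $\gamma\in(0,1)$, of [1, Assumption 2]: take $s_i$ proportional to $c_i^{1/\gamma}$.

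The total utility $\mathcal H(w)=\sum_i\int_0^{w_i}p_i$ is continuous and strictly concave on $\Delta_n$. Since $p_i(0^+)=\infty$, its maximizer $w^*$ is interior, and $p(w^*)=p^*\mathbf 1$ for some $p^*$. We call $w^*$ the *optimal workload*. Under Assumption 2, $w^*=s$.

### B. Model description and problem statement

The ASAP model with donor-controlled work flow is

$$
\dot a_{ij}=a_{ij}\Big(p_j(w_j)-\sum_k a_{ik}p_k(w_k)\Big),\qquad \dot w=A^\top w-w. \tag{1}
$$

**Throughout, $A_0=A(0)$ is row-stochastic with positive diagonal, and $w_0=w(0)\in\operatorname{int}\Delta_n$.** The auxiliary trajectory of [1] is

$$
\dot v_i=v_i\big(p_i(w_i)-w^\top Ap(w)\big),\qquad v(0)=\mathbf 1. \tag{2}
$$

The team *learns* if $w(t)\to w^*$. The boundedness conjecture asserts that $\sup_{t\ge0}\|v(t)\|<\infty$ whenever $A_0$ is irreducible.

## III. Properties of the Appraisal Dynamics: Potential and Linearization

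In this section Assumption 1 holds. We write the reduction of [1, Theorem 8] in logarithmic coordinates:

$$
\mathcal A(x)_{ij}=\frac{a_{ij}(0)e^{x_j}}{\sum_k a_{ik}(0)e^{x_k}},\qquad
\dot x=p(w),\qquad \dot w=\mathcal A(x)^\top w-w. \tag{3}
$$

Solutions satisfy $\mathbf 1^\top w=1$ and $w_i(t)\ge e^{-t}w_i(0)$, so they exist for all $t\ge0$. If $x(0)=0$, differentiation shows that $(\mathcal A(x(t)),w(t))$ is the solution of (1). Adding a multiple of $\mathbf 1$ to $x$ does not change $\mathcal A(x)$, so (3) also defines a system on $X\times\operatorname{int}\Delta_n$. On every edge,

$$
\frac{a_{ij}}{a_{ii}}=\frac{a_{ij}(0)}{a_{ii}(0)}\,e^{x_j-x_i}. \tag{4}
$$

The product of these ratios around a cycle is therefore constant.

Define $\psi_i(x)=-\ln\mathcal A(x)_{ii}$ and the *appraisal potential* $\Psi(x,w)=w^\top\psi(x)$. With $A=\mathcal A(x)$, the Jacobian of $\psi$ is $A-I$, and

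$$
\nabla_x\Psi=A^\top w-w,\qquad
\nabla_x^2\Psi=M(A,w):=\operatorname{diag}(A^\top w)-A^\top\operatorname{diag}(w)A. \tag{5}
$$

The matrix $M=M(A,w)$ is symmetric, $M\mathbf 1=0$, and

$$
(Mz)_j=\sum_i w_ia_{ij}\big(z_j-(Az)_i\big),\qquad
z^\top Mz=\sum_{i,j}w_ia_{ij}\big(z_j-(Az)_i\big)^2. \tag{6}
$$

**Lemma 3** (Appraisals that sustain a given workload). *Let $A_0$ be irreducible and $w\in\operatorname{int}\Delta_n$. Then*

*(i) on $X$, the function $\Psi(\cdot,w)$ is coercive and has positive definite Hessian. Its unique critical point $\chi(w)$ depends smoothly on $w$ and on the positive entries of $A_0$;*

*(ii) if $\mathcal A(x_k)^\top w-w\to0$, then $x_k\to\chi(w)$ in $X$.*

*Proof.* Regarding (i), suppose $z^\top Mz=0$. By (6) and $a_{ii}>0$, we have $z_j=(Az)_i=z_i$ on every edge, so $z$ is constant. Next, $\psi_i\ge0$, and (4) gives $\psi_i\ge x_j-x_i+\ln(a_{ij}(0)/a_{ii}(0))$ on every edge. On a sublevel set of $\Psi(\cdot,w)$, the differences $x_j-x_i$ along edges are thus bounded above. Strong connectivity then bounds all differences, which proves coercivity. Smoothness follows from the implicit function theorem.

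Regarding (ii), fix $\varepsilon>0$. By convexity and uniqueness of the minimizer, there is $c>0$ with $\Psi(x,w)-\Psi(\chi(w),w)\ge c\|x-\chi(w)\|$ whenever $\|x-\chi(w)\|\ge\varepsilon$. Convexity then gives $\|\nabla_x\Psi\|\ge c$ at all such $x$. ∎

For irreducible $A_0$, define

$$
A^*=\mathcal A(\chi(w^*)). \tag{7}
$$

This is the only matrix of the form $\mathcal A(x)$ with stationary distribution $w^*$. It has the same network as $A_0$ and depends only on $A_0$ and $w^*$.

**Lemma 4** (Learning and the auxiliary trajectory). *Let $A_0$ be irreducible.*

*(i) If $w(t)\to w^*$, then $x(t)\to\chi(w^*)$ in $X$ and $A(t)\to A^*$.*

*(ii) If $w(t)\to w^*$ exponentially, then $v(t)$ converges to a positive vector.*

*(iii) If $w(t)\not\to w^*$, then $\max_i v_i(t)\to\infty$.*

*Proof.* Regarding (i), $p(w(t))$ is bounded, hence so are $\dot A$ and $\ddot w$. Barbalat's lemma gives $\dot w\to0$. Thus $A(t)^\top w^*-w^*\to0$, and Lemma 3(ii) applies.

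Regarding (ii), $w^\top Ap(w)$ is a convex combination of the performances, so $\dot v_i/v_i\to0$ exponentially.

Regarding (iii), we use an identity from the proof of [1, Theorem 10], which follows directly from (1) and (2):

$$
\frac{d}{dt}\Big(\mathcal H(w)+\sum_iw_i^*\ln v_i\Big)=\sum_i\big(p_i(w_i)-p^*\big)(w_i^*-w_i).
$$

The right side is nonnegative, and it is bounded away from zero outside any neighborhood of $w^*$. Since $\|\dot w\|_1\le2$, a workload that does not converge to $w^*$ spends infinite time outside some such neighborhood. As $\mathcal H$ is bounded, $\sum_iw_i^*\ln v_i\to\infty$. ∎

For the next lemma, put $M^*=M(A^*,w^*)$, $P=\operatorname{diag}(-p_i'(w_i^*))$, and

$$
T(\mu)=\mu^2I+\mu(I-A^*)^\top+M^*P. \tag{8}
$$

**Lemma 5** (Linearization at the optimum). *Let $A_0$ be irreducible, and consider the Jacobian of (3) on $X\times\operatorname{int}\Delta_n$ at the equilibrium $(\chi(w^*),w^*)$.*

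*(i) Its eigenvalues are the nonzero roots of $\det T(\mu)$.*

*(ii) The equilibrium is locally exponentially stable if either*

- *(a) $P=k\operatorname{diag}(w^*)^{-1}$ for some $k>0$, or*
- *(b) $z^\top M^*(I-A^*)z>0$ for every nonconstant $z\in\mathbb R^n$.*

*Proof.* Regarding (i), the linearization is

$$
\dot\xi=-Pu,\qquad \dot u=M^*\xi-(I-A^*)^\top u,
$$

with $\xi\in X$ and $u\in\mathbf 1^\perp$. Since $M^*:X\to\mathbf 1^\perp$ is an isomorphism, this is equivalent to $\ddot u+(I-A^*)^\top\dot u+M^*Pu=0$ on $\mathbf 1^\perp$. So $\mu$ is an eigenvalue exactly when $T(\mu)u=0$ for some complex $u\ne0$ with $\mathbf 1^\top u=0$. For $\mu\neq0$ the last constraint is automatic, because $\mathbf 1^\top T(\mu)=\mu^2\mathbf 1^\top$. For $\mu=0$, the vector $Pu$ would be constant, and the constraint forces $u=0$.

Regarding (ii), take such a pair $(\mu,u)$, and let $z^{\mathsf H}$ denote the conjugate transpose. In case (a), write $u=\operatorname{diag}(w^*)z$. Then $z$ is nonconstant, and $z^{\mathsf H}T(\mu)u=0$ reads $a\mu^2+b\mu+c=0$, where

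$$
a=\sum_iw_i^*|z_i|^2,\qquad
\operatorname{Re}b=\tfrac12\sum_{i,j}w_i^*a^*_{ij}|z_i-z_j|^2,\qquad
c=kz^{\mathsf H}M^*z.
$$

The formula for $\operatorname{Re}b$ uses the stationarity of $w^*$. In case (b), write $u=M^*z$ with $z$ nonconstant. The same equation holds with

$$
a=z^{\mathsf H}M^*z,\qquad b=z^{\mathsf H}(I-A^*)^\top M^*z,\qquad c=u^{\mathsf H}Pu.
$$

In both cases $a$, $c$, and $\operatorname{Re}b$ are positive. Dividing by $\mu$ and taking real parts gives $(a+c/|\mu|^2)\operatorname{Re}\mu=-\operatorname{Re}b<0$. ∎

## IV. Stability Analysis for Teams with a Shared Performance Profile

Under Assumption 2, let $r_i=w_i/w_i^*$ be the relative workload of member $i$, so that $p_i=g(r_i)$. Define a convex function $\phi\ge0$ by

$$
\phi(1)=\phi'(1)=0,\qquad \phi''(r)=-g'(r)/r.
$$

**Lemma 6** (Self-appraisal Lyapunov function). *Under Assumption 2, let*

$$
V(A,w)=\sum_iw_i^*\big(\phi(r_i)-\ln a_{ii}\big). \tag{9}
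$$

*Then*

*(i) $V\ge0$, and on each sublevel set of $V$ all $a_{ii}$ and $w_i$ are bounded away from zero;*

*(ii) on any network, solutions of (1) satisfy*

$$
\dot V=-\sum_{i,j}w_i^*a_{ij}\int_{r_i}^{r_j}(\sigma-r_i)\,\phi''(\sigma)\,d\sigma\le0. \tag{10}
$$

For $g(r)=p^*r^{-\gamma}$, the function is simply

$$
V=\sum_iw_i^*\Big(\frac{p_i(w_i)-p^*}{1+\gamma}-\ln a_{ii}\Big).
$$

*Proof.* Regarding (i), both $\phi(r_i)$ and $-\ln a_{ii}$ are nonnegative. For $r<1/2$,

$$
\phi(r)=\int_r^1\Big(1-\frac r\sigma\Big)(-g'(\sigma))\,d\sigma\ge\frac{g(2r)-g(1)}2,
$$

which tends to infinity as $r\to0$.

Regarding (ii), the equations (1) and row-stochasticity give

$$
-\frac d{dt}\sum_iw_i^*\ln a_{ii}=\sum_{i,j}w_i^*a_{ij}\big(g(r_j)-g(r_i)\big),
$$

$$
\frac d{dt}\sum_iw_i^*\phi(r_i)=\sum_j\phi'(r_j)\dot w_j=\sum_{i,j}w_i^*a_{ij}\,r_i\big(\phi'(r_j)-\phi'(r_i)\big).
$$

Adding these and substituting $g'(\sigma)=-\sigma\phi''(\sigma)$ yields the identity in (10). Each integral there is nonnegative, whichever of $r_i,r_j$ is larger. ∎

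The following theorem removes the boundedness hypothesis and also covers reducible networks.

**Theorem 7** (Learning with a shared performance profile). *Consider (1) under Assumption 2, with $A_0$ row-stochastic with positive diagonal and $w_0\in\operatorname{int}\Delta_n$.*

*(i) The solution converges to a limit $(A^\infty,w^\infty)$. The vector $w^\infty$ is positive and is proportional to $w^*$ on each component. The matrix $A^\infty$ depends only on $A_0$ and $w^*$, and its positive entries are exactly the internal edges of $A_0$.*

*(ii) If $A_0$ is irreducible, then $(A(t),w(t))\to(A^*,w^*)$ exponentially, and $v(t)$ converges to a positive vector.*

*(iii) If $A_0$ has an external edge, then $w^\infty\ne w^*$.*

*In particular, a weakly connected team learns if and only if it is strongly connected.*

*Proof.* Regarding (i), Lemma 6 bounds all $a_{ii}(t)$ and $w_i(t)$ away from zero. Hence $p(w)$, $\dot A$, $\dot w$, and $\ddot w$ are bounded. An internal edge $(i,j)$ with $i\neq j$ lies on a cycle $\mathcal C$. By (4), there is a constant $c_{\mathcal C}>0$ with

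$$
a_{ij}\ge\prod_{(k,l)\in\mathcal C}a_{kl}=c_{\mathcal C}\prod_{(k,l)\in\mathcal C}a_{kk}.
$$

So all internal appraisals are bounded away from zero.

The $r_i$ stay in a compact subinterval of $(0,\infty)$, where $\phi''$ has a positive minimum. Integrating (10) shows that $(r_i-r_j)^2$ is integrable on $[0,\infty)$ for each internal edge. Following paths, we find that

$$
h(t):=\sum_{C}\sum_{i,j\in C}(r_i-r_j)^2\quad\text{is integrable}, \tag{11}
$$

where $C$ ranges over the components. By Barbalat's lemma, $h(t)\to0$.

The components form an acyclic graph. We can therefore choose integers $\ell_i$ that are constant on components and increase strictly along external edges. Then

$$
\frac d{dt}\sum_i\ell_iw_i=\sum_{(i,j)\text{ external}}w_ia_{ij}(\ell_j-\ell_i).
$$

Since $\sum_i\ell_iw_i$ is bounded, every external appraisal is integrable, and it tends to zero by Barbalat's lemma. Integrability also shows that the total workload of each component converges. Together with $h\to0$, this gives a positive limit $w^\infty$ that is proportional to $w^*$ on each component. Barbalat's lemma now gives $\dot w\to0$.

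For a singleton component $\{i\}$, we have $a_{ii}\to1$. For a larger component $C$, let $A^C(t)$ be the principal submatrix on $C$ with its rows normalized. It differs from the unnormalized submatrix by $o(1)$, and it has the form (3) for the irreducible matrix $A^C(0)$. From $\dot w\to0$ we obtain $A^C(t)^\top w_C^*-w_C^*\to0$, where $w_C^*$ is the normalized restriction of $w^*$ to $C$. By Lemma 3(ii), $A^C(t)$ converges to a matrix determined by $A^C(0)$ and $w_C^*$. This proves (i).

Regarding (ii), there is one component, so $w^\infty=w^*$. By Lemma 4(i), the solution of (3) converges to $(\chi(w^*),w^*)$. Since $P=-g'(1)\operatorname{diag}(w^*)^{-1}$, Lemma 5(ii)(a) makes the convergence exponential. Lemma 4(ii) gives the convergence of $v$.

Regarding (iii), suppose that $w^\infty=w^*$. For each external edge $e=(i,j)$, let

$$
R_e(t)=\int_t^\infty w_ia_{ij}\,d\tau
$$

be the work that has yet to cross $e$. Put $R=\sum_eR_e$, so that $R(t)\to0$. For each component $C$, the work balance reads

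$$
\sum_{i\in C}(w_i-w_i^*)=\sum_{e\text{ leaving }C}R_e-\sum_{e\text{ entering }C}R_e. \tag{12}
$$

Thus the $w^*$-weighted mean of $r_i-1$ over $C$ is $O(R)$, and $\sum_i(r_i-1)^2=O(R^2+h)$.

Take $x(t)\in\mathbb R^n$ from (3), and set

$$
m_C=\sum_{i\in C}w_i^*,\qquad y_C=\frac1{m_C}\sum_{i\in C}w_i^*x_i-g(1)t,\qquad k=-g'(1)>0.
$$

Taylor's formula gives

$$
m_C\dot y_C=-k\sum_{i\in C}(w_i-w_i^*)+O(R^2+h). \tag{13}
$$

By (4) and statement (i), $x_i-x_j$ is bounded within each component and tends to $+\infty$ for each external edge $(i,j)$. Hence $y_C-y_D\to+\infty$ whenever an external edge leads from $C$ to $D$. In particular,

$$
J:=\tfrac12\sum_{C,D}m_Cm_D|y_C-y_D|\to\infty.
$$

Let $\sigma_C=\sum_Dm_D\operatorname{sgn}(y_C-y_D)$. Then $|\sigma_C|\le1$, and $y_C>y_D$ implies $\sigma_C-\sigma_D\ge m_C\ge\min_iw_i^*$. The function $J$ is locally Lipschitz. By (12) and (13), for almost every sufficiently large $t$,

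$$
\begin{aligned}
\dot J=\sum_C\sigma_Cm_C\dot y_C
&=-k\sum_{e:\,C\to D}R_e(\sigma_C-\sigma_D)+O(R^2+h)\\
&\le-k\big(\min_iw_i^*\big)R+O(R^2+h).
\end{aligned}
$$

Since $R\to0$, eventually $\dot J$ is at most a constant times $h$. By (11), $J$ is bounded above, a contradiction. ∎

## V. Stability Analysis for Teams with General Performance Functions

The identity (10) relies on the shared profile. Without it, learning is still guaranteed if the members' initial appraisals agree closely enough. For a positive matrix $A$, define its largest cross-ratio

$$
\Theta(A)=\max_{i,j,k,l}\frac{a_{ij}a_{kl}}{a_{il}a_{kj}}\ge1.
$$

Equality holds exactly when $A$ has rank one. Moreover, $\Theta(\mathcal A(x))=\Theta(A_0)$ for all $x$.

**Lemma 8** (Dissipation inequality). *Let $A>0$ be row-stochastic, $w\in\operatorname{int}\Delta_n$, $M=M(A,w)$, and $\Theta=\Theta(A)$. Suppose that $n=2$ or $\Theta<3+2\sqrt2$. There is $\eta>0$, depending only on $\Theta$, such that*

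$$
z^\top M(I-A)z\ge\eta\,z^\top Mz\ge\eta\|Mz\|_1^2\qquad\text{for all }z\in\mathbb R^n. \tag{14}
$$

*Proof.* Put $Q=z^\top Mz$. The numbers $w_ia_{ij}$ sum to one, so (6) and the Cauchy–Schwarz inequality give $\|Mz\|_1\le\sqrt Q$.

If $n=2$, then $z^\top M(I-A)z=\sigma Q$ with $\sigma=a_{12}+a_{21}$. Either $\sigma\ge1$, or

$$
(1-\sigma)^2\le a_{11}a_{22}\le\Theta a_{12}a_{21}\le\Theta\sigma^2.
$$

So we may take $\eta=1/(1+\sqrt\Theta)$.

For general $n$, regard each row of $A$ as a probability distribution. By (6), $Q=\sum_iw_i\operatorname{Var}_i(z)$, so some row $l$ has $\operatorname{Var}_l(z)\le Q$. Fix $i$ and let $f_j=a_{ij}/a_{lj}$. Under row $l$, the variable $f$ has mean one and takes values in $[m,\Theta m]$, where $m=\min_jf_j$. Averaging $(\Theta m-f)(f-m)\ge0$, as in [10], gives

$$
\operatorname{Var}_l(f)\le(\Theta m-1)(1-m)\le\theta^2,\qquad \theta:=\frac{\Theta-1}{2\sqrt\Theta}.
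$$

Therefore $|(Az)_i-(Az)_l|=|\operatorname{Cov}_l(f,z)|\le\theta\sqrt Q$. Since $\mathbf 1^\top Mz=0$,

$$
|z^\top MAz|\le\|Mz\|_1\max_i|(Az)_i-(Az)_l|\le\theta Q.
$$

Take $\eta=1-\theta$, which is positive exactly when $\Theta<3+2\sqrt2$. ∎

The next theorem contains both unconditional cases of [1, Theorem 10].

**Theorem 9** (Learning under bounded disagreement). *Consider (1) under Assumption 1, with $A_0>0$ row-stochastic and $w_0\in\operatorname{int}\Delta_n$. If $n=2$ or $\Theta(A_0)<3+2\sqrt2$, then $(A(t),w(t))\to(A^*,w^*)$ exponentially, and $v(t)$ converges to a positive vector.*

*Proof.* First, we show that $\dot w$ is square integrable. Define

$$
E(x,w)=\Psi(x,w)-\Psi(\chi(w),w)+\mathcal H(w^*)-\mathcal H(w)\ge0.
$$

Along (3), $\nabla_x\Psi(x,w)^\top\dot x=\dot w^\top p(w)=\dot{\mathcal H}$. Also $\nabla_x\Psi(\chi(w),w)=0$. Hence

$$
\dot E=\dot w^\top\big(\psi(x)-\psi(\chi(w))\big). \tag{15}
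$$

Fix a time $t$. For $0\le\tau<1$, the function

$$
\Psi(y,w)-\tau\dot w^\top y=(1-\tau)\Psi(y,w)+\tau\big(\Psi(y,w)-\dot w^\top y\big)
$$

is coercive in $y\in X$, because the last bracket is minimized at $y=x$. Thus, for each $\tau\in[0,1]$, there is a unique $x_\tau\in X$ with $\nabla_x\Psi(x_\tau,w)=\tau\dot w$. This path runs from $\chi(w)$ to $x$ and is smooth by the inverse function theorem. Its derivative $z_\tau$ satisfies $M(\mathcal A(x_\tau),w)z_\tau=\dot w$. By (15) and Lemma 8,

$$
\dot E=-\int_0^1\dot w^\top\big(I-\mathcal A(x_\tau)\big)z_\tau\,d\tau\le-\eta\|\dot w\|_1^2.
$$

So $\int_0^\infty\|\dot w\|_1^2\,dt<\infty$.

Second, we identify the limit points of $w(t)$, allowing for points on the boundary of $\Delta_n$. Put $b_j=a_{1j}$ and $\Theta=\Theta(A_0)$. Summing $a_{ij}a_{1l}\le\Theta a_{il}a_{1j}$ over $l$ gives $a_{ij}\le\Theta b_j$. Therefore

$$
\dot w_j+w_j\le\Theta b_j,\qquad \frac d{dt}\ln\frac{b_j}{b_l}=p_j(w_j)-p_l(w_l). \tag{16}
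$$

Suppose $t_k\to\infty$ and $w(t_k)\to\bar w$. By square integrability of $\dot w$, we have $w(t_k+\cdot)\to\bar w$ uniformly on bounded intervals. Let $\bar w_j,\bar w_l>0$ and fix $L>0$. Integrating the inequality in (16) over unit intervals gives, for large $k$, times $t'\in[t_k,t_k+1]$ and $t''\in[t_k+L+1,t_k+L+2]$ with

$$
b_j(t')\ge\frac{\bar w_j}{2\Theta},\qquad b_l(t'')\ge\frac{\bar w_l}{2\Theta}.
$$

Since all appraisals are at most one, the identity in (16) yields

$$
\int_{t'}^{t''}\big(p_j(w_j)-p_l(w_l)\big)\,dt\le\ln\frac{4\Theta^2}{\bar w_j\bar w_l}.
$$

Here $t''-t'\ge L$. Letting $k\to\infty$ and then $L\to\infty$ shows that $p_j(\bar w_j)\le p_l(\bar w_l)$. By symmetry, all performances on the support of $\bar w$ are equal.

By strict monotonicity of the $p_i$, each support carries at most one such point of $\Delta_n$. The limit set of $w(t)$ is thus finite. It is also connected, so $w(t)$ converges to a single point $\bar w$.

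Finally, suppose $\bar w_j=0$, and choose $l$ with $\bar w_l>0$. Then $p_j(w_j)-p_l(w_l)\to\infty$. By (16), $b_l\to0$ and then $w_l\to0$, a contradiction. So $\bar w$ has full support and equals $w^*$. Lemma 4(i) gives convergence of $x$ and $A$. By (14), condition (b) of Lemma 5(ii) holds, so the convergence is exponential. Lemma 4(ii) completes the proof. ∎

## VI. Failure to Learn with Unequal Exponents

We now show that Assumption 1 and strong connectivity do not suffice. All performance functions in this section are power laws with exponents $\gamma_i\in(0,1)$, so they satisfy [1, Assumption 1]. Put $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$.

Fix a strongly connected network with all self-loops, and let $\mathcal S$ be the manifold of row-stochastic matrices with exactly this network. A team *fails robustly* on the network if there is a nonempty open set $\mathcal U\subseteq\mathcal S$ such that, for Lebesgue almost every $(A_0,w_0)\in\mathcal U\times\operatorname{int}\Delta_n$,

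$$
w(t)\not\to w^*\qquad\text{and}\qquad\max_iv_i(t)\to\infty.
$$

**Lemma 10** (Instability implies robust failure). *If, for some $A_0\in\mathcal S$, the polynomial $\det T(\mu)$ has a root with positive real part, then the team fails robustly.*

*Proof.* The set $\mathcal U$ of such $A_0$ is open, since $A^*$ depends continuously on $A_0$. Fix $A_0\in\mathcal U$. The time-one map of (3) is a smooth diffeomorphism onto its image. By Lemma 5(i), its derivative at the equilibrium has an eigenvalue of modulus greater than one.

The center-stable manifold theorem [11, Theorem III.7] provides a neighborhood of the equilibrium and an embedded $C^1$ disc of positive codimension that contains every point whose forward orbit stays in that neighborhood. Every point converging to the equilibrium lies in one of the countably many iterated preimages of this disc. These points therefore form a null set. This is the standard argument used, for example, in [12].

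Let $\mathcal N\subseteq\mathcal U\times\operatorname{int}\Delta_n$ be the Borel set of initial conditions from which the team learns. For $x\in X$, the map $\mathcal R_x:A_0\mapsto\mathcal A(x)$ is a diffeomorphism of $\mathcal S$ with inverse $\mathcal R_{-x}$. It leaves $A^*$ unchanged and hence preserves $\mathcal U$. By Lemma 4(i) and the previous paragraph, the set $\{(x,w):(\mathcal R_xA_0,w)\in\mathcal N\}$ is null for each $A_0\in\mathcal U$. By Fubini's theorem, there is an $x$ for which $\{(A_0,w):(\mathcal R_xA_0,w)\in\mathcal N\}$ is null. So $\mathcal N$ is null, and Lemma 4(iii) gives the claim about $v$. ∎

To find unstable roots, we look for an oscillatory mode of (8) with negative damping.

**Lemma 11** (Negatively damped modes). *Let $B(\delta)$ and $S(\delta)$ be real square matrices, polynomial in $\delta$. Suppose $S(0)$ has an algebraically simple eigenvalue $\lambda>0$, with real right and left eigenvectors $u$ and $z$ such that $z^\top u>0$ and $z^\top B(0)u<0$. Then, for all small $\delta>0$,*

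$$
\det\big(\nu^2I+\delta\nu B(\delta)+S(\delta)\big)=0
$$

*has a root $\nu$ with positive real part.*

*Proof.* Let $\nu_0=\mathrm i\sqrt\lambda$. For $(\nu,\delta)$ near $(\nu_0,0)$, the simple eigenvalue continues analytically to an eigenvalue

$$
\Lambda(\nu,\delta)=\lambda+\delta(b\nu+c)+O(\delta^2)
$$

of $S(\delta)+\delta\nu B(\delta)$. Here $b=z^\top B(0)u/z^\top u<0$, and $c=z^\top S'(0)u/z^\top u$ is real. By the implicit function theorem, $\nu^2+\Lambda(\nu,\delta)=0$ has a solution

$$
\nu=\nu_0-\delta\Big(\frac b2+\frac c{2\nu_0}\Big)+O(\delta^2).
$$

Its real part is $-\delta b/2+O(\delta^2)$. ∎

**Theorem 12** (Unequal exponents can prevent learning).

*(i) Let $n\ge3$, and let $\gamma_1,\dots,\gamma_n\in(0,1)$ be not all equal. For every sufficiently large $\kappa$, the team $p_i(w_i)=\kappa(nw_i)^{-\gamma_i}$ fails robustly on the complete network.*

*(ii) Let $0<\alpha<\beta<1$. For every sufficiently large $n$, there are $\gamma_i\in\{\alpha,\beta\}$ and $s\in\operatorname{int}\Delta_n$ such that the team $p_i(w_i)=(s_i/w_i)^{\gamma_i}$ fails robustly on the directed ring with self-loops.*

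In statement (ii) we have $p^*=1$, so failure does not require a large performance scale.

*Proof.* Regarding (i), relabel the members so that $\gamma_1>\gamma_2$, and define

$$
u_1=\frac1{\gamma_1}+\frac1{\gamma_2},\qquad u_2=\frac2{\gamma_2},\qquad u_i=-\frac{u_1+u_2}{n-2}\quad(i\ge3).
$$

Then $\mathbf 1^\top u=0$, $u_1<u_2$, and $\gamma_1u_1>\gamma_2u_2=2$. The numbers $k_i=u_i/(\gamma_iu_i-1)$ are all positive. Let

$$
K=\operatorname{diag}(k)-\frac{kk^\top}{\mathbf 1^\top k}.
$$

Since $\sum_ik_i(\gamma_iu_i-1)=0$, we have $k^\top\Gamma u=\mathbf 1^\top k$. Hence $K\Gamma u=u$, and $z=\Gamma u$ is a corresponding left eigenvector with $z^\top u>0$.

This eigenvalue is simple. Indeed, $K\Gamma-I$ is a rank-one perturbation of the diagonal matrix with entries $k_i\gamma_i-1=1/(\gamma_iu_i-1)\ne0$, so its kernel has dimension at most one. Also, $K\Gamma$ is similar to the symmetric matrix $\Gamma^{1/2}K\Gamma^{1/2}$.

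Let $\Pi$ be the permutation matrix exchanging members $1$ and $2$. Define $\delta>0$ by $\kappa=1/(2\delta^3)$, and take $A_0=\Pi(I-\delta K)$. For large $\kappa$, this matrix is positive and doubly stochastic. Since $w^*=\mathbf 1/n$, we have $A^*=A_0$, $M^*=(2\delta K-\delta^2K^2)/n$, and $P=n\kappa\Gamma$. Thus

$$
\delta^2T(\nu/\delta)=\nu^2I+\delta\nu(I-A_0)^\top+\Big(K-\frac\delta2K^2\Big)\Gamma.
$$

In the notation of Lemma 11, $S(0)=K\Gamma$ and $B(0)=I-\Pi$, and

$$
z^\top(I-\Pi)u=(\gamma_1u_1-\gamma_2u_2)(u_1-u_2)<0.
$$

Lemmas 11 and 10 prove (i).

Regarding (ii), take indices modulo $n$ and define $F$ by $(Fz)_i=z_i-z_{i+1}$. Let $\theta_i=1+2\pi i/n$ and $z_i=\cos\theta_i$. No $z_i$ vanishes, because $\pi$ is irrational. Set $\gamma_i=\beta$ if $\sin2\theta_i\ge0$, and $\gamma_i=\alpha$ otherwise. As $n\to\infty$,

$$
\sum_i\frac{z_i(z_i-z_{i+1})}{\gamma_i}=\frac\pi n\sum_i\frac{\sin2\theta_i}{\gamma_i}+O(1/n)\longrightarrow\frac1\beta-\frac1\alpha<0.
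$$

Moreover, $(F+F^\top)z=(2-2\cos(2\pi/n))z$. For large $n$ we therefore have

$$
z^\top F^\top\Gamma^{-1}z<0,\qquad d_i:=\frac{((F+F^\top)z)_i}{z_i}>0\quad\text{for all }i. \tag{17}
$$

These conditions are open in $z$. The rational function $\sum_i1/(z_iz_{i+1})$ is not identically zero. After a small perturbation of $z$, with $\Gamma$ fixed, we may thus assume (17) together with

$$
\sum_i\frac1{z_iz_{i+1}}\ne0. \tag{18}
$$

Put $\lambda=\sum_i\gamma_id_i$, $s_i=\gamma_id_i/\lambda$, and $W=\operatorname{diag}(s)$. Then $w^*=s$ and $P=\Gamma W^{-1}=\operatorname{diag}(\lambda/d_i)$. For small $\delta>0$, the matrix $A_0=I-\delta^2W^{-1}F$ is row-stochastic, has the required network, and has stationary distribution $s$. So $A^*=A_0$, and

$$
\delta^{-2}T(\delta\nu)=\nu^2I+\delta\nu F^\top W^{-1}+\big(F+F^\top-\delta^2F^\top W^{-1}F\big)P.
$$

The matrix $S(0)=(F+F^\top)P$ has eigenvalue $\lambda$, with right eigenvector $u=P^{-1}z$ and left eigenvector $z$. We have $z^\top u>0$ and $z^\top F^\top W^{-1}u=z^\top F^\top\Gamma^{-1}z<0$.

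It remains to check simplicity. Any left eigenvector $y$ for $\lambda$ satisfies $2y_i-y_{i-1}-y_{i+1}=d_iy_i$, as does $z$. Hence $c=z_iy_{i+1}-y_iz_{i+1}$ does not depend on $i$, and

$$
0=\sum_i\Big(\frac{y_{i+1}}{z_{i+1}}-\frac{y_i}{z_i}\Big)=c\sum_i\frac1{z_iz_{i+1}}.
$$

By (18), $c=0$, so $y$ is a multiple of $z$. Since $S(0)$ is similar to a symmetric matrix, $\lambda$ is algebraically simple. Lemmas 11 and 10 prove (ii). ∎

**Corollary 13** (Exponents that guarantee learning). *Fix $n\ge2$ and $\gamma_1,\dots,\gamma_n\in(0,1)$, and consider the teams $p_i(w_i)=c_iw_i^{-\gamma_i}$. The following are equivalent:*

*(i) the team learns for all $c_i>0$, all irreducible row-stochastic $A_0$ with positive diagonal, and all $w_0\in\operatorname{int}\Delta_n$;*

*(ii) $v(t)$ is bounded for each such choice of data;*

*(iii) $n=2$, or $\gamma_1=\dots=\gamma_n$.*

*Proof.* If (iii) holds, then Theorem 9 or Theorem 7(ii) gives (i) and (ii). Otherwise, Theorem 12(i) shows that both fail. ∎

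### Case study for a team of three

A counterexample with three members and $p^*=1$ can be checked by hand. Take $p_i(w_i)=(s_i/w_i)^{\gamma_i}$ with

$$
s=\frac{(100,1,100)^\top}{201},\qquad(\gamma_1,\gamma_2,\gamma_3)=(0.1,\,0.1,\,0.9),\qquad
A_0=\begin{bmatrix}0.999&0.001&0\\0&0.9&0.1\\0.001&0&0.999\end{bmatrix}.
$$

Then $A_0^\top s=s$, so $A^*=A_0$. In $T(\mu)u=0$, substitute $\mu=\nu/1000$ and $u_2=-u_1-u_3$. The three equations sum to zero, and the first and third become

$$
\begin{bmatrix}\nu^2+\nu+10189.8&-\nu+9090.9\\100\nu+8900.1&\nu^2+101\nu+10709.1\end{bmatrix}
\begin{bmatrix}u_1\\u_3\end{bmatrix}=0.
$$

All decimals here are exact. The determinant is $\nu^4+q_1\nu^3+q_2\nu^2+q_3\nu+q_4$, with

$$
q_1=102,\qquad q_2=21099.9,\qquad q_3=139689,\qquad q_4=28213668.09.
$$

If no root had positive real part, the Routh–Hurwitz criterion and continuity would give $q_1q_2q_3-q_3^2-q_1^2q_4\ge0$. However,

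$$
\frac{q_3}{q_1}\Big(q_2-\frac{q_3}{q_1}\Big)=1369.5\cdot19730.4=27020782.8<q_4.
$$

By Lemma 10, this team fails robustly. By Theorem 9, three is the smallest size at which a strongly connected team can fail.

These performance functions have the form sampled in the Monte Carlo study of [1]. There is no conflict with that experiment. It tests boundedness of $v$ on $[0,1000]$, and $v$ is bounded on every finite interval.

## VII. Conclusion

With donor-controlled work flow, positive self-appraisals, and a shared performance profile, strong connectivity is exactly what a weakly connected team needs in order to learn. No boundedness hypothesis is required, and the initial network alone determines which appraisals vanish. For power laws with three or more members, any difference between the exponents allows failure for suitable coefficients and appraisals. Positive initial appraisals with cross-ratios below $3+2\sqrt2$ restore learning under Assumption 1.

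We do not claim that the constant $3+2\sqrt2$ is optimal. Finding the best constant, and describing the long-run behavior of the strongly connected teams that fail, remain open.
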